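# Uniqueness for several accelerating heat sources in dimension $d\ge2$ through auxiliary polynomials

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the equation $\partial_tw-\Delta w=\sum_{j=1}^Nf_j(x-\alpha_j(t))$ in $\Omega\times(0,T)$, where $\Omega\subset\mathbb R^d$ and $d\ge2$. The profiles $f_j$ are nonzero, compactly supported signed measures, and the orbits $\alpha_j$ are Lipschitz. The sources may overlap, but they stay in a compact set with connected complement in $\Omega$. We observe $w$ on an open subset of that complement, for an arbitrarily short time, without knowing its initial or boundary values. Assume that no source keeps a constant velocity on a time interval, and that no two sources share their velocity on a time interval. We prove that, within this class, the observation determines the number of sources, their profiles and their positions at all times. We also classify the invisible sources on a dense open set of times, and we obtain a conditional logarithmic observability inequality when the orbits are known. The proofs rest on an estimate for entire functions, derived by the auxiliary polynomial method of transcendence theory.

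## 1 Introduction

Let $d\ge2$ and $T>0$, let $\Omega\subset\mathbb R^d$ be a bounded domain, and put $Q:=\Omega\times(0,T)$. For $\zeta,\zeta'\in\mathbb C^d$ we write $\zeta\cdot\zeta'=\sum_k\zeta_k\zeta_k'$ and $\zeta^2=\zeta\cdot\zeta$, while $|\zeta|$ is the Hermitian norm.

The solutions in $\mathbb R^d$ of the transport equation $\partial_tv+H(t)\cdot\nabla v=0$ are the moving profiles $f(x-\alpha(t))$ with $\alpha'=H$. We consider the heat equation driven by finitely many of them:
$$
\partial_tw-\Delta w=F(x,t):=\sum_{j=1}^Nf_j(x-\alpha_j(t))\quad\text{in }Q. \tag{1.1}
$$
Each *profile* $f_j$ is a finite signed measure with compact support, so densities, surface sources and point sources are all allowed. Each *orbit* $\alpha_j:[0,T]\to\mathbb R^d$ is Lipschitz. Solutions $w\in L^1_{\rm loc}(Q)$ are understood in the sense of distributions.

### Problem formulation

We fix a compact set $\mathcal K\subset\Omega$ such that $\Omega\setminus\mathcal K$ is connected, and a nonempty open set $\omega\subset\Omega\setminus\mathcal K$. We assume
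$$
\operatorname{supp}f_j+\alpha_j(t)\subset\mathcal K,\qquad 0\le t\le T,\quad j=1,\dots,N. \tag{1.2}
$$
The problem is to determine $N$, the profiles and the orbits from $w|_{\omega\times(0,T)}$. No initial or boundary condition is given.

Two sources with the same velocity act as a single one. Moreover, a source in uniform motion may produce no exterior field (Example 1 below). This leads to the following notions.

**Definition 1.1.** Let $J\subset(0,T)$ be an open interval.

- An orbit is *accelerating* on $J$ if it is affine on no subinterval of $J$.
- Two orbits are *independent* on $J$ if their difference is constant on no subinterval of $J$.
- $J$ is *regular* for a family of orbits if each orbit is affine or accelerating on $J$, and any two of them have constant difference or are independent on $J$.
- A source $F$ is *invisible* on $J$ if $F=\partial_tW-\Delta W$ for some $W\in L^1_{\rm loc}(\mathbb R^d\times J)$ that vanishes for large $|x|$.

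For a compact interval $I\subset[0,T]$ we also use the following condition on $\alpha_1,\dots,\alpha_N$.

**(A)** There are times $t_1,\dots,t_{N^2}$ in the interior of $I$ such that no $\alpha_j$ is affine in a neighbourhood of any $t_p$ and, whenever $j\ne k$, the vectors $\alpha_j(t_p)-\alpha_k(t_p)$, $p=1,\dots,N^2$, are distinct.

For $N=1$, condition (A) says exactly that the orbit is not affine on $I$.

**Lemma 1.2.** *(i) Orbits that are accelerating and pairwise independent on $J$ satisfy (A) on every compact subinterval of $J$.*

*(ii) For any finite family of orbits, the regular intervals have a dense union in $[0,T]$. On a regular interval $J$, after merging the sources whose orbits differ by a constant and relabelling, we have*
$$
F(x,t)=\sum_{j=1}^{N_1}f_j(x-\alpha_j(t))+\sum_{k=1}^{N_2}h_k(x-tv_k), \tag{1.3}
$$
*where the $\alpha_j$ are accelerating and pairwise independent on $J$, and the vectors $v_k\in\mathbb R^d$ are distinct.*

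The proof is given in the Appendix. For real-analytic orbits, $(0,T)$ itself is regular.

### Main results

Our main result is the uniqueness of accelerating, pairwise independent sources (Theorem 1.5). Applying the transform $\hat f(\zeta):=\int e^{x\cdot\zeta}\,df(x)$ reduces it to the following estimate.

**Theorem 1.3 (key estimate).** *Let $d\ge2$ and let $\alpha_1,\dots,\alpha_N$ satisfy (A) on $I$. Let $r_1,\dots,r_N$ be continuous functions without zeros on $I$, and let $R\ge1$. Then there are $C>0$ and $\vartheta\in(0,1)$ with the following property.*

*Suppose that $G_1,\dots,G_N$ are entire on $\mathbb C^d$, that $u(\zeta,t)$ is entire in $\zeta$ and absolutely continuous in $t\in I$, and that*
$$
\partial_tu-\zeta^2u=\sum_{j=1}^Nr_j(t)G_j(\zeta)e^{\alpha_j(t)\cdot\zeta}+E(\zeta,t). \tag{1.4}
$$
*Suppose also that, for some $\varepsilon\ge0$ and all $\zeta$, $t$, $j$,*
$$
|G_j(\zeta)|\le e^{R|\zeta|},\qquad|u(\zeta,t)|\le e^{R|\zeta|},\qquad\int_I|E(\zeta,s)|\,ds\le\varepsilon e^{R|\zeta|}. \tag{1.5}
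$$
*Then $|G_j(\zeta)|\le C\varepsilon^\vartheta$ for $|\zeta|\le1$ and all $j$. In particular, if $E=0$, every $G_j$ vanishes identically.*

The first consequence describes the invisible sources on a regular interval. We put $A_v:=-\Delta-v\cdot\nabla$.

**Theorem 1.4 (invisible sources).** *Let $d\ge2$. A source of the form (1.3) is invisible on $J$ if and only if $f_j=0$ for every $j$ and $h_k=A_{v_k}g_k$ for every $k$, with compactly supported $g_k\in L^1(\mathbb R^d)$.*

We call a configuration $(f_j,\alpha_j)_{j=1}^N$ *admissible* if it satisfies (1.2), its profiles are nonzero, and its orbits are accelerating and pairwise independent on $(0,T)$.

**Theorem 1.5 (uniqueness).** *Let $d\ge2$, and let $w$ and $\tilde w$ solve (1.1) for admissible configurations $(f_j,\alpha_j)_{j=1}^N$ and $(\tilde f_j,\tilde\alpha_j)_{j=1}^{\tilde N}$. Assume that $w=\tilde w$ in $\omega\times(0,T)$. Then $N=\tilde N$ and $w=\tilde w$ in $Q$. For every $t\in[0,T]$ there is a permutation $\pi$ such that*
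$$
\tilde f_{\pi(j)}(\cdot-\tilde\alpha_{\pi(j)}(t))=f_j(\cdot-\alpha_j(t)),\qquad j=1,\dots,N. \tag{1.6}
$$
*If the $N$ measures on the right are distinct at each time, then $\pi$ does not depend on $t$, and there are $c_j\in\mathbb R^d$ with*
$$
\tilde f_{\pi(j)}=f_j(\cdot+c_j),\qquad\tilde\alpha_{\pi(j)}=\alpha_j+c_j .
$$

The vectors $c_j$ reflect the choice of an origin for each profile. The extra assumption in the last statement only excludes that two identical sources meet and exchange their labels.

When the orbits are known, condition (A) suffices and uniqueness becomes quantitative.

**Theorem 1.6 (observability inequality).** *Let $d\ge2$, assume (1.2) and (A) on $[0,T]$, and let $w$ solve (1.1). If $w=0$ in $\omega\times(0,T)$, then every $f_j$ is zero.*

*Moreover, there is $C>0$, depending only on $\Omega,\mathcal K,\omega,T$ and the orbits, such that the bounds*
$$
\|w\|_{L^2(Q)}+\sum_j\|f_j\|_{H^1(\mathbb R^d)}\le1,\qquad\|w\|_{L^2(\omega\times(0,T))}\le\varepsilon,\qquad 0<\varepsilon\le e^{-3},
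$$
*imply*
$$
\sum_j\|f_j\|_{L^2(\mathbb R^d)}\le C\,\frac{\log\log(1/\varepsilon)}{\log(1/\varepsilon)}.
$$

The next two examples show that neither acceleration nor the restriction $d\ge2$ can be omitted.

**Example 1.** For $g\in C_0^\infty(\mathbb R^d)$ we have $(\partial_t-\Delta)[g(x-tv)]=(A_vg)(x-tv)$. Hence the profile of a source in uniform motion is not determined.

Now take $f=A_vA_{v'}g$ with $v\ne v'$. Two copies of $f$ that meet and exchange their velocities $v$ and $v'$ form an invisible source. Thus, for $N\ge2$, it is not enough that the orbits be independent and not affine on $[0,T]$. $\square$

**Example 2.** Let $d=1$. We use the self-similar solution of the flame propagation problem of [6]. Define $\varphi$ by
$$
\varphi''(\xi)=-\tfrac12e^{\xi^2/4},\qquad\varphi(0)=1,\qquad\varphi'(0)=0.
$$
Then $2\varphi''=\xi\varphi'-\varphi$, and $\varphi$ has exactly two zeros $\pm\xi_0$. With $s(t)=\sqrt{T+1-t}$, put
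$$
W(x,t)=\frac{s(t)\,\varphi(x/s(t))}{\varphi'(\xi_0)}\quad\text{for }|x|<\xi_0s(t),\qquad W=0\quad\text{elsewhere}.
$$
Then $\partial_tW-\partial_x^2W$ is the sum of the unit point masses at $\pm\xi_0s(t)$. These two sources are accelerating and independent, and their sum is invisible. $\square$

We add some comments on these results.

1. The observation in $\omega$ may be replaced by Cauchy data on a smooth open part $\Gamma$ of $\partial\Omega$, for solutions that are smooth up to $\Gamma$. For uniqueness, one extends the difference of two solutions by zero across $\Gamma$.

2. In [8, Example 1], a profile running along a circle inside $\Omega$ shows that the transport equation need not be observable from the boundary. By Theorem 1.5, the same profile and its orbit are determined when it acts as a heat source, even in the presence of other unknown sources forming an admissible configuration with it. In electrodynamics, by contrast, an accelerating extended charge need not radiate [19].

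3. We treat constant diffusivity and motion by translation. Variable intensities are discussed in Remark 3.2. We prove no stability estimate for unknown orbits, and we do not claim that the rate in Theorem 1.6 is optimal.

4. The proof uses complex frequencies with $\zeta^2=\rho\mu+O(1)$, where $\rho$ is large and $\mu$ is bounded. There the transform of a profile is, up to a negligible error, a polynomial in $\mu$ of degree $o(\rho)$. For many $\rho>0$, one source dominates the others on a short time interval. Its acceleration may give a contradiction only for $\rho<0$, where a different source may dominate. To overcome this, we replace the unknown profile by an auxiliary polynomial in $(\rho,\mu)$. The resulting relation can then be extrapolated to both signs of $\rho$.

### Main references and outline of the paper

Cannarsa, Floridia and Yamamoto [8] prove an observability inequality for the transport equation with velocity $H(t)$, with a view to inverse problems. A passage of their arXiv source file, absent from the printed text, names the problem of finding $f$ in $\partial_tw=\Delta w+f(x-\alpha(t))$ when $\alpha$ is given. That passage is the origin of the present work.

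Nonuniqueness for general sources is classical; see Isakov [13]. Several point sources in parabolic equations are identified by El Badia and Ha-Duong [9] and, in the moving case, by Andrle and El Badia [1]. Qiu, Xu and Zhao [16] treat a moving point source in an inhomogeneous acoustic medium. A point source can be located through the singularity of the solution, but this argument is not available for extended sources.

The closest works on extended moving sources assume that either the profile or the orbit is known. Hu, Kian, Li and Zhao [11] treat both cases for Maxwell's equations, and Zhao [21] does so for parabolic equations. For diffusion and fractional equations, Hu, Liu and Yamamoto [12] determine the orbit of a known profile. Liu, Hu and Yamamoto [14] determine profiles moving along known straight lines in finite time, and one profile on a general known orbit from Cauchy data in infinite time. These works prescribe the initial state. We know of no earlier uniqueness theorem for an unknown number of arbitrary profiles on unknown orbits.

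Three ideas are borrowed. Savinov [18] observed that acceleration distinguishes certain electromagnetic dipoles that are indistinguishable at rest. Exponentials built on complex null vectors go back to Calderón [7]. The scheme of Section 2.2, which constructs a polynomial by linear algebra, extrapolates by a Schwarz lemma and contradicts a lower bound, is that of Gelfond, Schneider and Siegel; see [3].

Section 2 contains the proof of Theorem 1.3. In Section 3 we deduce Theorems 1.4–1.6. Lemma 1.2 is proved in the Appendix.

## 2 Proof of the key estimate

In this section $n$ is a large integer. For a function of one complex variable we write $\|P\|:=\max_{|\mu|\le1}|P(\mu)|$.

### 2.1 Some preliminary lemmas

The first two lemmas are classical.

**Lemma 2.1.** *Let $P$ and $g$ be nonzero polynomials in one variable.*

*(i) If each of $B,B'\subset\mathbb C$ is a nondegenerate closed disc or segment, then $\max_B|P|\le C^{\deg P}\max_{B'}|P|$, with $C=C(B,B')$. If $B'$ is a disc of radius $r$ and $B$ lies in the concentric disc of radius $r'\ge r$, one can take $C=r'/r$.*

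*(ii) For every closed disc $B$, the mean of $\log|P|$ over $\partial B$ is at least $\log\max_B|P|-(\deg P)\log2$.*

*(iii) $\|P\|\,\|g\|\le2^{\deg(Pg)}\|Pg\|$.*

*Proof.* Part (i) is the Bernstein–Walsh inequality [17, Section 5.5]. For (ii), rescale to the unit disc and factor $P$. The mean of $\log|\mu-z|$ over $|\mu|=1$ is $\log\max(1,|z|)$, while $|\mu-z|\le2\max(1,|z|)$ on the disc. Adding (ii) for $P$ and $g$ gives (iii), as in Mahler [15]. $\square$

**Lemma 2.2.** *Let $\Phi$ be entire and let $\rho_1<\dots<\rho_m$ be integers in $[n,2n]$. Then*
$$
\max_{|\rho|\le2n}|\Phi(\rho)|\le\Big(\frac{8en}{m}\Big)^m\max_l|\Phi(\rho_l)|+2^{1-m}\max_{|z|=10n}|\Phi(z)| .
$$

*Proof.* We have $\prod_{l'\ne l}|\rho_l-\rho_{l'}|\ge(l-1)!\,(m-l)!$. Hence, on $|\rho|\le2n$, the Lagrange polynomial of $\Phi$ is bounded by $\max_l|\Phi(\rho_l)|$ times
$$
\sum_{l=1}^m\frac{(4n)^{m-1}}{(l-1)!\,(m-l)!}=\frac{(8n)^{m-1}}{(m-1)!}\le\frac{(8n)^m}{m!}\le\Big(\frac{8en}m\Big)^m .
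$$
By Hermite's formula, the interpolation error equals
$$
\frac1{2\pi i}\int_{|z|=10n}\ \prod_{l=1}^m\frac{\rho-\rho_l}{z-\rho_l}\ \frac{\Phi(z)}{z-\rho}\,dz .
$$
Each factor of the product has modulus at most $1/2$, and $|z-\rho|\ge8n$. $\square$

The following operator will remove the unknown values of $u$ at the ends of a time interval of length $\delta$. For $0<\delta\le1$, $\rho\in\mathbb C$ and an integer $M\ge1$, put
$$
\mathcal T_\rho:=n^{-2M}\,\partial_\mu^M(\partial_\mu+\rho\delta)^M . \tag{2.1}
$$
For $\rho\ne0$, its kernel consists of the functions $X(\mu)+Y(\mu)e^{-\rho\delta\mu}$, where $X,Y$ are polynomials of degree less than $M$.

**Lemma 2.3.** *Let $\Psi$ be entire, $0<|\rho|\le10n$ and $2M\le n$.*

*(i) $|\mathcal T_\rho\Psi(\mu)|\le11^M\max_{|z-\mu|\le1}|\Psi(z)|$.*

*(ii) If $B$ is a closed disc of radius at most $K$, there are polynomials $X,Y$ of degree less than $M$ such that*
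$$
\max_B|\Psi-X-Ye^{-\rho\delta\mu}|\le e^{2K\delta|\rho|}\Big(\frac{eKn}M\Big)^{2M}\max_B|\mathcal T_\rho\Psi| .
$$

*Proof.* For (i), expand (2.1) and use Cauchy's inequalities together with $(M+k)!\le n^{M+k}$ for $k\le M$. The resulting constant is at most $\sum_k\binom Mk10^{M-k}=11^M$.

For (ii), let $v$ be the centre of $B$, and let $\mathcal J$ denote the primitive vanishing at $v$. In the maximum norm on $B$, the operator $\mathcal J^M$ has norm at most $K^M/M!\le(eK/M)^M$. The function
$$
\Psi_0:=n^{2M}e^{-\rho\delta(\mu-v)}\mathcal J^M\big[e^{\rho\delta(\mu-v)}\mathcal J^M\mathcal T_\rho\Psi\big]
$$
is therefore bounded by the right-hand side of (ii). Also $\mathcal T_\rho(\Psi-\Psi_0)=0$. $\square$

Acceleration enters through the next lower bound.

**Lemma 2.4.** *For each $\Lambda\ge1$ there is $K\ge\Lambda+1$ with the following property. Let $0<\delta\le1$, let $a,b:[0,\delta]\to\mathbb C$ have Lipschitz constant at most $\Lambda$, and assume that $\operatorname{Re}a$ is not affine. For $n$ in an infinite set of positive integers, suppose we are given:*

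- *continuous functions $\psi_n$ converging uniformly on $[0,\delta]$ to a function $\psi$ without zeros;*
- *positive integers $M=o(n)$;*
- *polynomials $q(\rho,\mu)$ of degree at most $M$ in each variable, with $\max_{|\rho|\le n,\,|\mu|\le1}|q|=1$.*

*Put*
$$
S(\rho,\mu):=\int_0^\delta\psi_n(s)\,e^{\rho(a(s)-a(0))+\mu b(s)-\rho\mu s}\,ds . \tag{2.2}
$$
*Then, for all sufficiently large $n$ in this set,*
$$
\max_{|\rho|\le2n,\ |\mu|\le K}|\mathcal T_\rho(qS)|>e^{-5K\delta n}. \tag{2.3}
$$

*Proof.* Fix $\kappa\in C_0^\infty(-1,1)$ with $\kappa(0)=1/(2\pi)$, and let $\phi(y):=\int\kappa(\tau)e^{-i\tau y}d\tau$. The function $\phi$ is entire and decreases rapidly in every horizontal strip, and $\int_{\mathbb R}\phi=1$. We define
$$
\Theta:=4\Lambda\Big(1+\int_{\mathbb R}|y\phi(y)|\,dy\Big),\qquad K:=\Theta+\Lambda+1 .
$$
Suppose that (2.3) fails for infinitely many $n$, and keep only those $n$.

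*Step 1: the sign of $\rho$.* Let $v:=(a(\delta)-a(0))/\delta$, so that $|v|\le\Lambda$. Since $\operatorname{Re}a$ is not affine, there is $\sigma\in\{1,-1\}$ such that
$$
\tilde a(s):=\sigma\big(a(s)-a(0)-vs\big)\quad\text{satisfies}\quad\gamma:=\max_{[0,\delta]}\operatorname{Re}\tilde a>0 .
$$
The function $\tilde a$ has Lipschitz constant at most $2\Lambda$ and vanishes at $0$ and $\delta$. The maximum is thus attained at some $s_0\in(0,\delta)$.

By Lemma 2.1(i) in the variable $\rho/n$, there is $\lambda\in[n,2n]$ with $\|q(\sigma\lambda,\cdot)\|\ge e^{-o(n)}$. Put $\tilde q(z):=q(\sigma\lambda,v+\sigma z)$ and
$$
\tilde S(z):=S(\sigma\lambda,v+\sigma z)=\int_0^\delta\psi_n(s)e^{vb(s)}\,e^{\lambda\tilde a(s)-z(\lambda s-\sigma b(s))}\,ds .
$$
Let $B:=\{|z|\le\Theta+1\}$. By Lemma 2.1(i), $|\tilde q|\le e^{o(n)}$ on $B$. By the same lemma, the maximum of $|\tilde q|$ on any disc of fixed radius in $B$ is at least $e^{-o(n)}$, uniformly in the centre.

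*Step 2: an upper bound for $\tilde S$.* Since $M=o(n)$, we have $(eKn/M)^{2M}=e^{o(n)}$. Lemma 2.3(ii) gives polynomials $X,Y$ of degree less than $M$ such that, for large $n$,
$$
|\tilde q\tilde S-X-Ye^{-\lambda\delta z}|\le e^{4K\delta n-5K\delta n+o(n)}\le1\quad\text{on }B . \tag{2.4}
$$
Because $|\tilde a(s)|\le2\Lambda\min(s,\delta-s)$, we have on $B$
$$
|\tilde S(z)|\le C\ \text{ if }\operatorname{Re}z\ge2\Lambda,\qquad|e^{\lambda\delta z}\tilde S(z)|\le C\ \text{ if }\operatorname{Re}z\le-2\Lambda .
$$
We use (2.4) to estimate $X$ on the disc $|z-3\Lambda|\le\Lambda$ and $Y$ on the disc $|z+3\Lambda|\le\Lambda$. With Lemma 2.1(i), this yields
$$
\|X\|+\|Y\|\le e^{o(n)}\big(1+e^{-2\Lambda\delta n}(\|X\|+\|Y\|)\big).
$$
Hence $|X|+|Y|\le e^{o(n)}$ on $B$.

Let $\tau\in[-\Theta,\Theta]$. On the circle $|z-i\tau|=\min(1,\gamma/2)$, inequality (2.4) now gives $|\tilde q\tilde S|\le e^{\lambda\gamma/2+o(n)}$. By Lemma 2.1(ii), the mean of $\log|\tilde q|$ over this circle is at least $-o(n)$. Since $\log|\tilde S|$ is subharmonic, we obtain
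$$
|\tilde S(i\tau)|\le e^{\lambda\gamma/2+o(n)}\quad\text{uniformly for }|\tau|\le\Theta . \tag{2.5}
$$

*Step 3: a lower bound for $\tilde S$.* Consider
$$
\mathcal I:=\int\kappa(\tau/\Theta)\,e^{i\tau(\lambda s_0-\sigma b(s_0))}\,\tilde S(i\tau)\,d\tau .
$$
By (2.5), $|\mathcal I|\le e^{\lambda\gamma/2+o(n)}$. On the other hand, integrating first in $\tau$ and substituting $s=s_0+y/(\lambda\Theta)$, we find
$$
\mathcal I=\frac{e^{\lambda\tilde a(s_0)}}\lambda\int\psi_n(s)e^{vb(s)}\,e^{Z_n(y)}\,\phi\big(y-\sigma\Theta(b(s)-b(s_0))\big)\,dy , \tag{2.6}
$$
where $Z_n(y):=\lambda(\tilde a(s)-\tilde a(s_0))$. The intervals of integration exhaust $\mathbb R$ as $n\to\infty$.

We have $\operatorname{Re}Z_n\le0$ and $|Z_n(y)|\le2\Lambda|y|/\Theta$. Therefore
$$
|e^{Z_n}|\le1,\qquad|e^{Z_n(y)}-1|\le2\Lambda|y|/\Theta .
$$
The shift in the argument of $\phi$ is bounded and tends to zero for each $y$. By dominated convergence, the integral in (2.6) equals
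$$
\psi(s_0)e^{vb(s_0)}\int e^{Z_n(y)}\phi(y)\,dy+o(1).
$$
By the choice of $\Theta$, the last integral differs from $1$ by at most $\frac12+o(1)$. Hence $|\mathcal I|\ge e^{\lambda\gamma}/(C\lambda)$ for large $n$, which contradicts the upper bound. $\square$

### 2.2 Derivation of the key estimate

*Proof of Theorem 1.3.*

*Step 1: complex frequencies.* Choose a unit vector $\mathbf e_1\in\mathbb R^d$ such that the scalar functions $\mathbf e_1\cdot\alpha_j$ satisfy (A) with the same times $t_p$. This is possible because only countably many proper subspaces are excluded: one for each pair of values that must remain distinct, and one for each $j$ and each rational interval containing some $t_p$.

Since $d\ge2$, there is a unit vector $\mathbf e_2\perp\mathbf e_1$. Put
$$
\theta:=\frac{\mathbf e_1+i\mathbf e_2}{200R},\qquad\theta^*:=50R\,(\mathbf e_1-i\mathbf e_2).
$$
Then $\theta^2=(\theta^*)^2=0$, $2\theta\cdot\theta^*=1$ and $R|\theta|\le1/100$. We use the frequencies
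$$
\zeta=\rho\theta+\mu\theta^*+\eta,\qquad\eta\in\mathbb C^d,\quad\eta\cdot\mathbf e_1=\eta\cdot\mathbf e_2=0,\quad|\eta|\le1, \tag{2.7}
$$
for which $\zeta^2=\rho\mu+\eta^2$.

For fixed $\eta$, write $G_j(\rho,\mu):=G_j(\zeta)$, $U:=e^{-t\eta^2}u$ and $\tilde E:=e^{-t\eta^2}E$. Also put
$$
a_j:=\alpha_j\cdot\theta,\qquad b_j:=\alpha_j\cdot\theta^*,\qquad\psi^{(j)}(t):=r_j(t)e^{\alpha_j(t)\cdot\eta-t\eta^2}.
$$
Equation (1.4) becomes
$$
\partial_tU-\rho\mu U=\sum_{j=1}^NG_j(\rho,\mu)\,\psi^{(j)}(t)\,e^{\rho a_j(t)+\mu b_j(t)}+\tilde E . \tag{2.8}
$$
By (1.5), there is $C_1=C_1(R,T)$ such that
$$
|G_j|,\ |U|\le e^{C_1n},\qquad\int_I|\tilde E|\,dt\le\varepsilon e^{C_1n}\qquad\text{for }|\rho|\le2n,\ |\mu|\le n. \tag{2.9}
$$

*Step 2: the constants.* Let $\Lambda\ge1$ be a Lipschitz constant for all $a_j$ and $b_j$, and let $K$ be given by Lemma 2.4. Since $\operatorname{Re}a_j=\mathbf e_1\cdot\alpha_j/(200R)$, there is $c\in(0,1]$ such that, for $j\ne k$, the numbers $\operatorname{Re}(a_j-a_k)(t_p)$ are more than $4c$ apart. Choose $\beta>0$ and then $\delta>0$ with
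$$
\beta\le\frac1{2N^3},\qquad\beta\log\frac{8e}\beta\le\frac c4,\qquad\delta\le\frac\beta{40K}. \tag{2.10}
$$
In particular $\beta\le c/4$. We put $s_p:=t_p-\delta/2$, and we take $\delta$ small enough that $[s_p,s_p+\delta]\subset I$ for all $p$. Since $\Lambda\delta\le c$,
$$
|\operatorname{Re}(a_j-a_k)(s_p)-\operatorname{Re}(a_j-a_k)(s_{p'})|>2c\qquad(j\ne k,\ p\ne p'). \tag{2.11}
$$
Finally, let
$$
C_2:=3+2\max_{k,t}|a_k(t)|,\qquad C_*:=C_1+C_2+2(K+1)+1 .
$$

We call an integer $\rho\in[n,2n]$ *active* if $\max_k\|G_k(\rho,\cdot)\|>e^{-2n}$.

**Claim.** *There is $n_0$, independent of $G_j$, $u$, $E$ and $\eta$, such that fewer than $n/2$ integers are active whenever $n\ge n_0$ and $\varepsilon\le e^{-C_*n}$.*

Suppose the Claim is false. Then for infinitely many $n$ there are data $G_j,u,E,\eta$, depending on $n$, with $\varepsilon\le e^{-C_*n}$ and at least $n/2$ active integers. Passing to a subsequence, we may assume that $\eta$ converges. Each $\psi^{(j)}$ then converges uniformly to a function without zeros. We derive a contradiction in Steps 3–5.

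*Step 3: a dominating source.* Let $\nu:=\lfloor n/\sqrt{\log n}\rfloor$. For $\rho\in[n,2n]$, let $P_{k,\rho}$ be the Taylor polynomial of order $\nu$ of $G_k(\rho,\cdot)$ at $\mu=0$. By (2.9) and Cauchy's inequalities, for $|\mu|\le K+1$ and large $n$,
$$
|G_k(\rho,\mu)-P_{k,\rho}(\mu)|\le2e^{C_1n}\Big(\frac{K+1}n\Big)^{\nu+1}\le e^{-\frac12n\sqrt{\log n}} . \tag{2.12}
$$
The same estimate holds for $U(\rho,\cdot,t)$ and its Taylor polynomial.

Let $\rho$ be active, so that $\max_k\|P_{k,\rho}\|\ge e^{-3n}$. Put
$$
\Gamma_k(\rho,t):=\|P_{k,\rho}\|\,e^{\rho\operatorname{Re}a_k(t)} .
$$
Consider a pair $j\ne k$ whose Taylor polynomials are both nonzero. By (2.11), the ratio $\Gamma_j/\Gamma_k$ lies in $[e^{-c\rho},e^{c\rho}]$ for at most one of the times $s_p$. There are $N^2$ times and fewer than $N^2$ pairs. Hence at some $s_p$ this happens for no pair, and the largest $\Gamma_j(\rho,s_p)$ satisfies
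$$
\Gamma_j(\rho,s_p)\ge e^{-C_2n},\qquad\Gamma_k(\rho,s_p)\le e^{-cn}\,\Gamma_j(\rho,s_p)\quad(k\ne j). \tag{2.13}
$$

There are $N^3$ possibilities for $(j,p)$. By (2.10), we can therefore find $m:=\lfloor\beta n\rfloor$ active integers $\rho_1<\dots<\rho_m$ satisfying (2.13) with the same $(j,p)$. Passing to a further subsequence, we assume that $(j,p)$ is independent of $n$. We translate time in (2.8) so that $s_p=0$.

*Step 4: the auxiliary polynomial.* Let $D:=\lceil\sqrt{n\nu}\,\rceil$, so that $\nu\le D=o(n)$. We look for a polynomial $q(\rho,\mu)$, of degree at most $D$ in each variable, such that
$$
q(\rho_l,\cdot)=g_l\,P_{j,\rho_l},\qquad l=1,\dots,m, \tag{2.14}
$$
for some polynomials $g_l$. Divisibility by $P_{j,\rho_l}$ imposes at most $\nu$ homogeneous linear conditions on $q$. Since $(D+1)^2>m\nu$, a nonzero solution exists. We normalize it by $\max_{|\rho|\le n,\,|\mu|\le1}|q|=1$.

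By Lemma 2.1(i) and (iii), for $|\rho|\le10n$ and $|\mu|\le K+1$,
$$
|q(\rho,\mu)|\le e^{o(n)},\qquad|g_l(\mu)e^{-\rho_la_j(0)}|\le\frac{e^{o(n)}}{\Gamma_j(\rho_l,0)}\le e^{C_2n+o(n)} . \tag{2.15}
$$

Let $S_k$ be the integral (2.2) formed with $a_k$, $b_k$ and $\psi^{(k)}$. It is entire in $(\rho,\mu)$. Since $\Lambda+K+1\le2K$,
$$
|S_k(\rho,\mu)|\le Ce^{2K\delta|\rho|}\qquad\text{for }|\mu|\le K+1 . \tag{2.16}
$$
Multiplying (2.8) by $e^{-\rho\mu t}$ and integrating over $[0,\delta]$ gives
$$
\sum_kG_ke^{\rho a_k(0)}S_k=U(\rho,\mu,\delta)e^{-\rho\delta\mu}-U(\rho,\mu,0)-\int_0^\delta e^{-\rho\mu t}\tilde E\,dt .
$$
We take $\rho=\rho_l$ and $|\mu|\le K+1$, multiply this identity by $g_le^{-\rho_la_j(0)}$, and replace $G_k$ and $U$ by their Taylor polynomials. The terms are then handled as follows.

- The replacement errors are at most $e^{-n}$ for large $n$, by (2.12), (2.15) and (2.16).
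- The term $k=j$ becomes $(qS_j)(\rho_l,\mu)$, by (2.14).
- The terms $k\ne j$ are at most $e^{-cn+4K\delta n+o(n)}$, by (2.13), (2.15), (2.16) and Lemma 2.1(i).
- The term containing $\tilde E$ is at most $e^{-n+o(n)}$, by (2.9), (2.15) and the choice of $C_*$.

Consequently there are polynomials $X_l,Y_l$, of degree at most $D+\nu\le2D$, such that
$$
|(qS_j)(\rho_l,\mu)-X_l(\mu)-Y_l(\mu)e^{-\rho_l\delta\mu}|\le e^{-cn+4K\delta n+o(n)}\qquad\text{for }|\mu|\le K+1 . \tag{2.17}
$$
All these estimates are uniform in $l$.

*Step 5: extrapolation.* Take $M:=2D+1$ in (2.1), and put $\Phi(\rho,\mu):=\mathcal T_\rho(qS_j)$. This function is entire in $\rho$. Let $|\mu|\le K$. Lemma 2.3(i), applied to (2.17) and to (2.15)–(2.16), gives
$$
|\Phi(\rho_l,\mu)|\le e^{-cn+4K\delta n+o(n)},\qquad\max_{|z|=10n}|\Phi(z,\mu)|\le e^{20K\delta n+o(n)} .
$$
The quantity $(8en/m)^m$ increases with $m$ for $m\le8n$, so it is at most $e^{cn/4}$ by (2.10). Lemma 2.2 now yields
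$$
\max_{|\rho|\le2n,\ |\mu|\le K}|\Phi|\le e^{-\frac34cn+4K\delta n+o(n)}+e^{-\beta n\log2+20K\delta n+o(n)} .
$$
By (2.10), we have $9K\delta<\frac34c$ and $25K\delta<\beta\log2$. Thus the right-hand side is less than $e^{-5K\delta n}$ for large $n$.

However, $\operatorname{Re}a_j$ is not affine on $[0,\delta]$, because this interval is centred at $t_p$. This contradicts Lemma 2.4 and proves the Claim.

*Step 6: conclusion.* Let $n\ge n_0$ and $\varepsilon\le e^{-C_*n}$. Fix $j$, $\eta$ and $|\mu|\le1$. By the Claim, $|G_j(\rho,\mu)|\le e^{-2n}$ at $\lceil n/2\rceil$ integers of $[n,2n]$. Also $|G_j(z,\mu)|\le Ce^{|z|/100}$, by (1.5). Lemma 2.2 gives
$$
\max_{|\rho|\le2n}|G_j(\rho,\mu)|\le(16e)^{(n+1)/2}e^{-2n}+C\,2^{-n/2}e^{n/10}\le Ce^{-n/10}.
$$
Every $\zeta$ with $|\zeta|\le1$ has the form (2.7), with $|\mu|=|2\zeta\cdot\theta|\le1$ and $|\rho|=|2\zeta\cdot\theta^*|\le200R$. Increasing $n_0$ if necessary, we obtain $|G_j(\zeta)|\le Ce^{-n/10}$ for $|\zeta|\le1$.

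If $\varepsilon=0$, let $n\to\infty$. If $0<\varepsilon\le e^{-C_*n_0}$, take $n=\lfloor C_*^{-1}\log(1/\varepsilon)\rfloor$, which gives the estimate with $\vartheta=1/(10C_*)$. For larger $\varepsilon$, the estimate follows from (1.5). $\square$

## 3 Proofs of uniqueness and of the observability inequality

### 3.1 Reduction to the key estimate

**Lemma 3.1.** *Let $w$ solve (1.1) and assume (1.2). Let $\chi\in C_0^\infty(\Omega)$ equal $1$ near $\mathcal K$, and let $I\subset(0,T)$ be a compact interval. Put*
$$
u(\zeta,t):=\int\chi w\,e^{x\cdot\zeta}dx,\qquad E(\zeta,t):=\int w\,(\Delta\chi+2\zeta\cdot\nabla\chi)\,e^{x\cdot\zeta}dx .
$$
*Then $u$ has a representative that is entire in $\zeta$ and absolutely continuous in $t\in I$, and it satisfies (1.4) with $r_j=1$ and $G_j=\hat f_j$. Moreover,*
$$
|u(\zeta,t)|+\sum_j|\hat f_j(\zeta)|\le Ce^{R|\zeta|}\Big(\|w\|_{L^1(\operatorname{supp}\chi\times I)}+\sum_j|f_j|(\mathbb R^d)\Big),
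$$
$$
|E(\zeta,t)|\le Ce^{R|\zeta|}\,\|w(\cdot,t)\|_{L^1(\operatorname{supp}\nabla\chi)},
$$
*where $C$ and $R\ge1$ depend only on $\chi$, $I$ and the orbits.*

*Proof.* Testing (1.1) with $\chi e^{x\cdot\zeta}$ gives (1.4) in the sense of distributions in $t$. The bounds for $\hat f_j$ and $E$ follow from their definitions and from (1.2).

By (1.4), the norms of $u(\zeta,\cdot)$ and $\partial_tu(\zeta,\cdot)$ in $L^1(I)$ satisfy the bound claimed for $u$. Here polynomial factors in $\zeta$ are absorbed by increasing $R$. The formula
$$
u(\zeta,t)=\frac1{|I|}\int_I\Big(u(\zeta,s)+\int_s^t\partial_\tau u(\zeta,\tau)\,d\tau\Big)ds
$$
then gives the required representative and its bound. $\square$

### 3.2 The proofs

*Proof of Theorem 1.4.* If the stated conditions hold, we take $W=\sum_kg_k(x-tv_k)$.

Conversely, suppose that $F$ is invisible on $J$, and fix a compact interval $I\subset J$. Apply Lemma 3.1 to $W$, with $\mathcal K$ and $\Omega$ replaced by large balls. Then $E=0$, and
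$$
\partial_tu-\zeta^2u=\sum_j\hat f_je^{\alpha_j(t)\cdot\zeta}+\sum_k\hat h_ke^{tv_k\cdot\zeta}.
$$
Let $p_k(\zeta):=v_k\cdot\zeta-\zeta^2$, so that $\widehat{A_{v_k}g}=p_k\hat g$, and let $\Pi:=\prod_kp_k$. The function
$$
u_1:=\Pi u-\sum_k\frac\Pi{p_k}\,\hat h_k\,e^{tv_k\cdot\zeta}
$$
is entire and of exponential type in $\zeta$, uniformly for $t\in I$. It satisfies
$$
\partial_tu_1-\zeta^2u_1=\sum_j\Pi\hat f_j\,e^{\alpha_j(t)\cdot\zeta}.
$$
After division by a constant, Lemma 1.2(i) and Theorem 1.3 show that $\Pi\hat f_j=0$. Hence $f_j=0$ for all $j$.

It follows that $u_1(\zeta,t)=e^{-(t'-t)\zeta^2}u_1(\zeta,t')$ for $t<t'$ in $I$. Thus $u_1(\cdot,t)$ decays faster than every exponential on each real line through the origin. An entire function of one variable and of exponential type with such decay is zero [4, Chapter 5]. Therefore $u_1(\cdot,t)=0$.

By the definition of $u_1$, the function $(\Pi/p_k)\hat h_k$ is then $p_k$ times an entire function. Hence $\hat h_k/p_k$ is holomorphic outside the common zeros of $p_k$ and $\Pi/p_k$.

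For $l\ne k$, the polynomials $p_k$ and $p_l$ have no common factor. Indeed, such a factor would be a constant multiple of $p_k-p_l=(v_k-v_l)\cdot\zeta$, so $p_k$ would vanish on a real hyperplane. This is impossible, because $d\ge2$ and the real zeros of $p_k$ form a bounded set.

The common zeros therefore have codimension at least two, and $\hat h_k/p_k$ is entire by Riemann's second extension theorem. By the division theorem for compactly supported distributions [10, Theorem 7.3.2], this implies $h_k=A_{v_k}g_k$ for some distribution $g_k$ with compact support. Finally, $g_k$ is the convolution of $h_k$ with a locally integrable fundamental solution of $A_{v_k}$, so $g_k\in L^1$. $\square$

*Proof of Theorem 1.5.* The function $W:=w-\tilde w$ solves the homogeneous heat equation in $(\Omega\setminus\mathcal K)\times(0,T)$. There it is smooth, and analytic in $x$. Since it vanishes in $\omega\times(0,T)$ and $\Omega\setminus\mathcal K$ is connected, it vanishes for $x\notin\mathcal K$. Its extension by zero shows that the difference $F-\tilde F$ of the two source terms is invisible on $(0,T)$.

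Let $J$ be regular for all $N+\tilde N$ orbits, and group the orbits that differ by a constant on $J$. No orbit is affine on $J$, so Theorem 1.4 shows that the merged profile of each group is zero. By independence, a group contains at most one orbit from each configuration. Since the profiles are nonzero, it contains exactly one from each, and the two corresponding sources coincide on $J$. Thus $N=\tilde N$, and (1.6) holds on $J$ for some $\pi$.

For each permutation $\pi$, the set $T_\pi$ of times at which (1.6) holds is closed. By Lemma 1.2(ii), the union of these finitely many sets is dense, so it equals $[0,T]$. In particular $F=\tilde F$. Then $W$ solves the homogeneous heat equation in all of $Q$, and $W=0$ by analyticity in $x$.

If the measures $f_j(\cdot-\alpha_j(t))$ are distinct at each time, the sets $T_\pi$ are disjoint. By connectedness, one of them is $[0,T]$. For this $\pi$ we have $\tilde f_{\pi(j)}=f_j(\cdot+c_j(t))$, where $c_j(t):=\tilde\alpha_{\pi(j)}(t)-\alpha_j(t)$. A nonzero compactly supported measure has no nonzero period, so $c_j$ is constant. $\square$

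*Proof of Theorem 1.6.* Choose a compact interval $I\subset(0,T)$ on which (A) holds, and use Lemma 3.1. If $w=0$ in $\omega\times(0,T)$, then $w=0$ for $x\notin\mathcal K$, as in the previous proof. Hence $E=0$, and Theorem 1.3 gives $f_j=0$.

For the inequality we use the propagation of smallness for analytic functions [2, 20]. If $|\partial^\gamma g|\le A^{|\gamma|+1}|\gamma|!$ on a ball $B_{2r}$ for all multi-indices $\gamma$, and $B'$ is a ball in $B_{r/2}$, then
$$
\sup_{B_r}|g|\le C\|g\|_{L^2(B')}^{\vartheta'},
$$
where $C$ and $\vartheta'\in(0,1)$ depend only on $A$ and the balls.

Since $\|w\|_{L^2(Q)}\le1$, interior estimates for the heat equation give such derivative bounds for $w(\cdot,t)$ on compact subsets of $\Omega\setminus\mathcal K$, uniformly for $t\in I$. Using chains of balls in this connected set, we find $\vartheta_0\in(0,1)$ such that
$$
\sup_{\operatorname{supp}\nabla\chi}|w(\cdot,t)|\le C\|w(\cdot,t)\|_{L^2(\omega)}^{\vartheta_0},\qquad t\in I .
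$$
Thus $\int_I|E|\,dt\le C\varepsilon^{\vartheta_0}e^{R|\zeta|}$. By Theorem 1.3, there is $\vartheta_1>0$ such that
$$
|\hat f_j(\zeta)|\le C\varepsilon^{\vartheta_1}\qquad\text{for }|\zeta|\le1 .
$$

Put $L:=\log(1/\varepsilon)$ and let $X\ge1$. On each complex line through the origin, apply Hadamard's three-circles theorem with radii $1$, $X$ and $eX$. This gives
$$
\log\max_{|\zeta|\le X}|\hat f_j|\le C+eRX-\frac{\vartheta_1L}{1+\log X}.
$$
Choose $X:=\vartheta_1L/((eR+1)\log L)$. For large $L$ we have $X\ge1$ and $1+\log X\le\log L$, so the right-hand side is at most $C-X$.

We now split Plancherel's formula at frequency $X$ and use the $H^1$ bound for the high frequencies:
$$
\|f_j\|_{L^2}^2\le CX^de^{-2X}+X^{-2}\le CX^{-2}.
$$
This is the required inequality for large $L$. For bounded $L\ge3$, it follows from the a priori bound. $\square$

**Remark 3.2.** Lemma 3.1 and its proof extend to sources $r_j(t)f_j(x-\alpha_j(t))$ with continuous intensities $r_j$ without zeros. Hence Theorem 1.6 holds for such sources, with $C$ depending also on the $r_j$.

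For a single accelerating source with nonzero profile, the velocity is determined even when its intensity is unknown. Indeed, suppose two such sources give the same observation and $\tilde\alpha-\alpha$ is not constant. Then $\alpha,\tilde\alpha$ satisfy (A), so both profiles vanish, which is a contradiction.

In general, however, an unknown intensity cannot be separated from the profile. Take $\alpha(t)=\log(1+t)\,v$ with $v\ne0$, and $W=(1+t)\,g(x-\alpha(t))$ with $0\ne g\in C_0^\infty(\mathbb R^d)$. Then
$$
\partial_tW-\Delta W=(g-v\cdot\nabla g)(x-\alpha(t))-(1+t)(\Delta g)(x-\alpha(t)).
$$

## Appendix

*Proof of Lemma 1.2.* (i) Choose $t_1,\dots,t_{N^2}$ successively in the interior of the given subinterval. At each step we must avoid finitely many level sets of the functions $\alpha_j-\alpha_k$. By independence, these sets are closed and have empty interior, so the choice is possible. Since the orbits are accelerating, none is affine near any $t_p$.

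(ii) Start from any open subinterval of $(0,T)$, and examine each orbit and each pair of orbits in turn. If the orbit is affine on a subinterval of the current interval, pass to that subinterval. Do the same if the difference of the pair is constant on a subinterval. Otherwise keep the current interval.

Both alternatives in the definition of a regular interval are inherited by subintervals. Hence we reach a regular interval after finitely many steps, which proves density.

On a regular interval, having constant difference is an equivalence relation between orbits. The sources in one class add up to a single profile moving along one representative. Different classes are independent, and different affine classes have different velocities. This gives (1.3). $\square$
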